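\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\med}{\operatorname{med}}
\begin{document}

\title{Strategy-proof and type-anonymous rules for single-peaked and single-dipped preferences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A facility is to be placed in a subset of the real line. Finitely many agents have strict preferences, and it is known which of them are single-peaked and which are single-dipped. Gallo (2024) characterized the strategy-proof and type-anonymous rules with closed range. Such a rule takes the median of the peaks and some fixed locations, and if this median is a pair of contiguous alternatives, it decides between them by a double-quota majority method. Her proof goes through the classification of all strategy-proof rules by Alcalde-Unzu, Gallo and Vorsatz (2024). We give a short proof from the definitions that invokes no earlier result. Two lemmas reduce strategy-proofness to a condition on pairs of profiles, from which the fixed locations and the quotas are obtained by counting. The proof includes the equivalence with group strategy-proofness. It also covers unbounded closed ranges, for which infinite fixed locations must be allowed.
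\end{abstract}

\textit{JEL-Numbers:} D70, D71, D79.

\section*{Introduction}

Suppose that a town has to choose a site for a stadium. Some residents want it near a favorite spot, while others want it far from their homes. The town knows who is of which kind, but nothing more. Which procedures make honest reporting optimal (\emph{strategy-proofness}) and treat residents of the same kind alike (\emph{type-anonymity})?

With unrestricted preferences, a strategy-proof rule with three or more possible outcomes has a dictator (Gibbard, 1973; Satterthwaite, 1975). Each kind of resident, taken alone, escapes this conclusion. Single-peaked preferences lead to medians of peaks and fixed locations (Moulin, 1980; Barber\`a and Jackson, 1994); Weymark (2011) and Jennings et al.\ (2023) give unified treatments. Single-dipped preferences allow at most two outcomes (Barber\`a et al., 2012; Manjunath, 2014), and an anonymous strategy-proof choice between two outcomes is a vote with a quota (Moulin, 1983).

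Alcalde-Unzu et al.\ (2024) classified the strategy-proof rules with closed range when both kinds of agents are present. Gallo (2024) added type-anonymity and showed that the rules are then mixed medians followed by double-quota majority methods. This is Theorem~\ref{main} below.

The only earlier proof that we know is hers, and it has three layers. The first is the classification of Alcalde-Unzu et al. They show that each vector of peaks leaves at most two outcomes, determine which sets of outcomes can be left, and describe the two resulting steps by families of coalitions. Along the way they use the range theorem of Barber\`a et al.\ (2012). In the second layer, type-anonymity is imposed on these families. In the third, the families are translated into fixed locations and quotas, and back. Group strategy-proofness is taken from Barber\`a et al.\ (2010).

Our proof uses none of these results. It rests on a \emph{crossing property}: if the outcome moves from $x$ up to $z$, then either some peak has crossed the whole way from $x$ to $z$, or $x$ and $z$ are neighbors in the range and some agent has reversed their ranking. Two short lemmas show that this property is equivalent to strategy-proofness, and group strategy-proofness follows at once. The fixed locations and the quotas are then given by explicit formulas. We need no coalition systems and no separate proof that only peaks matter in the first step.

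Several ingredients have precedents. Lemma~\ref{two} is the range theorem of Barber\`a et al.\ (2012) and Manjunath (2014), which we prove again in a few lines. The idea of applying it with the single-peaked agents held fixed is in Alcalde-Unzu et al.\ (2024). Lemma~\ref{interval} belongs to the option-set method of Barber\`a and Peleg (1990), developed for single-peaked preferences by Barber\`a and Jackson (1994) and Weymark (2011). The crossing property combines the uncompromisingness of Border and Jordan (1983) with preference reversal in the spirit of Eliaz (2004). Our formula for the fixed locations adapts Moulin's, who evaluates the rule at profiles of extreme peaks. The contribution of this paper is the argument, and chiefly the proof of Lemma~\ref{interval}, which handles both types of agents at once.

Section~\ref{model} sets up the model and Section~\ref{prelim} derives the crossing property. Section~\ref{char} proves the main theorem. Section~\ref{alt}, which is not needed for that proof, recovers Gallo's second characterization. Section~\ref{conc} concludes.

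\section{The basic model and definitions}\label{model}

A finite set of agents $N$ is split into two possibly empty groups $A$ and $D$, with $|A|=a$. The alternatives form a set $X\subseteq\mathbb R$. A preference $R_i$ is a linear order on $X$, with strict part $P_i$. It is \textbf{single-peaked} if there is a \emph{peak} $\rho\in X$ such that $w\,P_i\,v$ whenever $v<w\le\rho$ or $\rho\le w<v$. It is \textbf{single-dipped} if its reverse is single-peaked, and its worst alternative is then its \emph{dip}. Among three alternatives $x<y<z$, a single-peaked preference never ranks $y$ last, and a single-dipped preference never ranks $y$ first.

The domain $\mathcal R$ consists of all profiles $R=(R_i)_{i\in N}$ that are single-peaked on $A$ and single-dipped on $D$. We write $R_S$ and $R_{-S}$ for the restrictions of $R$ to $S$ and $N\setminus S$. A \textbf{rule} is a map $f:\mathcal R\to X$. As in Gallo (2024), \emph{we assume throughout that the range $\Omega$ of $f$ is closed in $\mathbb R$}. A pair $(x,y)$ of points $x<y$ of $\Omega$ is \textbf{contiguous} if no point of $\Omega$ lies strictly between them. Let $C$ be the set of contiguous pairs.

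Since $\Omega$ is closed, each $i\in A$ has a best point $p(R_i)$ in $\Omega$, her \textbf{restricted peak}. We put $p(R)=(p(R_i))_{i\in A}$. The restriction of $R_i$ to $\Omega$ is single-peaked with peak $p(R_i)$. In particular, for $i\in A$ and $(x,y)\in C$,
\begin{equation}\label{side}
x\,P_i\,y\iff p(R_i)\le x\iff p(R_i)<y.
\end{equation}

We consider three properties of a rule.

\textbf{Strategy-Proofness:} $f(R)\,R_i\,f(R'_i,R_{-i})$ for all $R,R'\in\mathcal R$ and $i\in N$.

\textbf{Group Strategy-Proofness:} For all $R,R'\in\mathcal R$, every nonempty $S\subseteq N$ has a member $i$ with $f(R)\,R_i\,f(R'_S,R_{-S})$.

\textbf{Type-Anonymity:} Permuting the preferences within $A$ and within $D$ never changes the outcome.

\section{Preliminaries}\label{prelim}

Type-anonymity is not used in this section. Until Subsection~\ref{crosssec}, $f$ is strategy-proof.

For $y\in X$, let $X^-$ and $X^+$ be the sets of alternatives strictly to the left and to the right of $y$. Each agent $i$ has two admissible preferences $Y_i^-$ and $Y_i^+$, which we list in blocks from best to worst:
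\[
\begin{array}{llll}
i\in A:\quad & Y_i^-:\ y,\ X^-,\ X^+\quad & Y_i^+:\ y,\ X^+,\ X^-\quad & \text{(in a block, closer to $y$ is better)},\\[2pt]
i\in D: & Y_i^-:\ X^-,\ X^+,\ y & Y_i^+:\ X^+,\ X^-,\ y & \text{(in a block, farther from $y$ is better)}.
\end{array}
\]
A preference has a set $B$ \emph{on top} if it ranks all of $B$ above all of $X\setminus B$. We use three immediate consequences of strategy-proofness. The first is the familiar monotonicity of Muller and Satterthwaite (1977).

\begin{itemize}
\item[(M)] If $f(R)=x$ and every alternative above $x$ in $R'_i$ is also above $x$ in $R_i$, then $f(R'_i,R_{-i})=x$.
\item[(T)] If all members of $S$ have $B$ on top at $R$ and $f(R)\notin B$, then $f(R'_S,R_{-S})\notin B$ for every $R'_S$.
\item[(Y)] Either $f(Y_i^-,R_{-i})=f(Y_i^+,R_{-i})$, or $f(Y_i^-,R_{-i})<y<f(Y_i^+,R_{-i})$.
\end{itemize}

In (M), a new outcome would be above $x$ in $R'_i$, hence in $R_i$, so $i$ would gain by reporting $R'_i$. In (T), change the reports one at a time; the first agent to bring the outcome into $B$ would gain. In (Y), if the outcomes differ, then $Y_i^-$ prefers the first and $Y_i^+$ prefers the second, which happens only if the first is in $X^-$ and the second is in $X^+$.

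\subsection{The agents with single-dipped preferences}

\begin{lemma}\label{two}
For each $R_A$, the map $F=f(R_A,\cdot)$ takes at most two values.
\end{lemma}

\begin{proof}
We show that any value $y=F(Q)$ is the largest or the smallest value of $F$. Let $S$ be the set of agents in $D$ whose dip at $Q$ is at least $y$, and let $T=D\setminus S$. Each $j\in S$ prefers all of $X^-$ to $y$. Lifting $X^-$ to the top of $Q_j$ keeps this preference single-dipped and, by (M), keeps the outcome. So we may assume that at $Q$ the members of $S$ have $X^-$ on top and, likewise, the members of $T$ have $X^+$ on top.

Suppose that $F(Y_S^-,Y_T^+)\le y$. Then (T) gives $F(Y_S^-,Q_T)\le y$. Applied at $Q$, it also gives $F(Y_S^-,Q_T)\ge y$. Hence $F(Y_S^-,Q_T)=y$. Now let $Z$ be any profile for $D$. Since $Y_j^-$ has $X\setminus\{y\}$ on top, (T) gives $F(Z_S,Q_T)=y$. Since the members of $T$ have $X^+$ on top at $Q$, it then gives $F(Z)\le y$. Thus $y$ is the largest value.

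If instead $F(Y_S^-,Y_T^+)>y$, the same argument with the two sides exchanged shows that $y$ is the smallest value.
\end{proof}

\subsection{The options of one agent}

The \textbf{option set} of agent $i$ at $R_{-i}$ is the set of outcomes $f(R'_i,R_{-i})$ that she can obtain. Strategy-proofness says that she gets her best option.

\begin{lemma}\label{interval}
A point of $\Omega$ that lies between two points of an option set belongs to that option set.
\end{lemma}

\begin{proof}
Suppose that the option set of $i\in N$ at $R_{-i}$ omits $y\in\Omega$ but has points on both sides of $y$. Put $R^-=(Y_i^-,R_{-i})$ and $R^+=(Y_i^+,R_{-i})$. Then
\begin{equation}\label{jump}
x:=f(R^-)\;<\;y\;<\;f(R^+)=:z.
\end{equation}

\emph{We may assume that every agent in $A$ has peak $y$.} Take $k\in A\setminus\{i\}$ and suppose, by symmetry, that $x\,P_k\,z$. Then $k$ prefers every alternative in $[x,z)$ to $z$. Let $R'_k$ rank the alternatives in the blocks
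\[
y,\quad [x,y),\quad (y,z],\quad (-\infty,x),\quad (z,\infty),
\]
with closer to $y$ being better in each block. This preference is single-peaked with peak $y$, and the alternatives above $z$ are those in $[x,z)$. Replace $R_k$ by $R'_k$ in both profiles. At $R^+$ the outcome remains $z$, by (M). At $R^-$ it does not become $z$, because $k$ prefers her option $x$. The two outcomes therefore still differ, so by (Y) we again have \eqref{jump}, possibly with a new $x$. Repeat this for each $k\in A\setminus\{i\}$.

\emph{We now move the agents in $D$.} Choose $Q$ with $f(Q)=y$. By (M),
\[
f(R^-_A,Q_D)=f(R^+_A,Q_D)=y.
\]
By Lemma~\ref{two}, $f(R_A^-,\cdot)$ takes only the values $x$ and $y$, and $f(R_A^+,\cdot)$ takes only the values $z$ and $y$. Starting from $R^-$ and $R^+$, switch the agents $j\in D$ to $Q_j$ one at a time, in both profiles simultaneously. At every stage the two profiles are equal or differ only in $Y_i^-$ versus $Y_i^+$. So by (Y), one has outcome $y$ exactly when the other does. Hence the switch of a single $j\in D$ turns $x$ into $y$ in the first profile and $z$ into $y$ in the second. By strategy-proofness, $Q_j$ ranks $y$ above both $x$ and $z$. This is impossible, as $Q_j$ is single-dipped.
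\end{proof}

\subsection{Strategy-proofness on the mixed domain}\label{crosssec}

\begin{definition}
A rule $f$ has the \textbf{crossing property} if, whenever $f(R)=x<z=f(R')$, at least one of the following holds:
\begin{itemize}
\item[(C1)] some $i\in A$ has $p(R_i)\le x$ and $p(R'_i)\ge z$;
\item[(C2)] $(x,z)\in C$, and some $i\in N$ has $x\,P_i\,z$ and $z\,P'_i\,x$.
\end{itemize}
\end{definition}

In both cases agent $i$ prefers $x$ to $z$ at $R$, and $z$ to $x$ at $R'$.

\begin{proposition}\label{cross}
For a rule with closed range, strategy-proofness, group strategy-proofness and the crossing property are equivalent.
\end{proposition}

\begin{proof}
Assume the crossing property. If a group changes the outcome, then some agent who prefers the old outcome to the new one has changed her report, and so belongs to the group. Thus $f$ is group strategy-proof, and group strategy-proofness implies strategy-proofness.

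Now let $f$ be strategy-proof. An agent $i\in A$ whose restricted peak is strictly to the right of the outcome $v$ cannot move the outcome to any $w>v$. Indeed, by Lemma~\ref{interval} she could then obtain $\min\{p(R_i),w\}$, which she prefers to $v$. Symmetrically, if her restricted peak is strictly to the left of the outcome, she cannot move the outcome to the left.

Let $f(R)=x<z=f(R')$ and suppose that (C1) fails. Put $S=\{i\in A:p(R_i)>x\}$, so that $p(R'_i)<z$ for all $i\in A\setminus S$. Starting from $R$, switch the members of $S$ to $R'_i$ one at a time; the outcome never moves right. Starting from $R'$, switch the members of $A\setminus S$ to $R_i$ one at a time; the outcome never moves left. Both processes end with the same preferences $R''_A=(R'_S,R_{A\setminus S})$ for $A$, so
\[
x':=f(R''_A,R_D)\;\le\;x\;<\;z\;\le\;f(R''_A,R'_D)=:z'.
\]
Pass from $R_D$ to $R'_D$ one agent at a time. By Lemma~\ref{two}, some $j\in D$ moves the outcome directly from $x'$ to $z'$, and her option set at that stage is $\{x',z'\}$. By Lemma~\ref{interval}, $(x',z')\in C$, which forces $x'=x$ and $z'=z$. Strategy-proofness gives $x\,P_j\,z$ and $z\,P'_j\,x$, so (C2) holds.
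\end{proof}

\section{Strategy-proof and type-anonymous rules}\label{char}

Let $\overline\Omega$ be the closure of $\Omega$ in $[-\infty,+\infty]$; it equals $\Omega$ when $\Omega$ is bounded. The linear order $\le^*$ on $\overline\Omega\cup C$ extends the usual one by placing each contiguous pair between its two members. Write $\underline\alpha$ and $\overline\alpha$ for the left and right \emph{ends} of $\alpha$, both equal to $\alpha$ when it is a point. Then $\alpha<^*\beta$ implies $\overline\alpha\le\underline\beta$. Moreover, $\alpha\le^*\beta$ holds if and only if $\underline\alpha\le\underline\beta$ and $\overline\alpha\le\overline\beta$.

\subsection{First step}

\begin{example}\label{ex}
Let $X=\Omega=[0,5]\cup\{9\}$ and $a=2$, and take the three fixed locations $0$, $(5,9)$, $(5,9)$. With peaks $1$ and $3$, the median of the five entries is $3$. With peaks $1$ and $9$, it is the pair $(5,9)$, and a choice remains to be made.
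\end{example}

\begin{definition}\label{meddef}
A \textbf{mixed median function} is a map
\[
\med(p(R))=\operatorname{median}\{p(R),\gamma^1,\dots,\gamma^{a+1}\},
\]
where the \emph{fixed locations} $\gamma^1\le^*\dots\le^*\gamma^{a+1}$ belong to $\overline\Omega\cup C$, the left end of $\gamma^1$ is $\inf\Omega$, and the right end of $\gamma^{a+1}$ is $\sup\Omega$. The median of these $2a+1$ entries is taken under $\le^*$.
\end{definition}

For bounded $\Omega$ this is Gallo's Definition~1. That definition refers to $\min\Omega$ and $\max\Omega$, so for unbounded $\Omega$ a missing extreme has to be read as $\pm\infty$, as in Moulin (1980). The rule that selects the peak of a single agent on $\mathbb R$ shows that this reading is necessary. The median itself always lies in $\Omega\cup C$, since each infinite value occurs at most $a$ times.

\begin{proposition}\label{first}
If $f$ is type-anonymous and has the crossing property, then there is a mixed median function such that $f(R)$ is an end of $\med(p(R))$ for every $R$.
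\end{proposition}

\begin{proof}
For $k=0,\dots,a$, define
\begin{align*}
E_k&=\{f(R):\ p(R_i)\le f(R)\text{ for at most $k$ agents }i\in A\}, & \ell_k&=\inf E_k,\\
G_k&=\{f(R):\ p(R_i)< f(R)\text{ for at least $k$ agents }i\in A\}, & u_k&=\sup G_k.
\end{align*}
The bounds are taken in $\overline\Omega$, with $\inf\emptyset=\sup\Omega$ and $\sup\emptyset=\inf\Omega$.

\emph{We have $\ell_k\le u_k$.} Otherwise choose $v,w\in\Omega$ with $u_k\le v<w\le\ell_k$, and a profile $R$ with $k$ peaks at $v$ and $a-k$ peaks at $w$. If $f(R)>v$, then $f(R)\in G_k$, contradicting $u_k\le v$. If $f(R)\le v$, then $f(R)\in E_k$, contradicting $\ell_k\ge w$.

\emph{No $y\in\Omega$ satisfies $\ell_k<y<u_k$.} Otherwise there are profiles with $f(R)<y<f(R')$ such that at most $k$ agents have $p(R_i)\le f(R)$ and at least $k$ agents have $p(R'_i)<f(R')$. By type-anonymity we may assume that the former agents are among the latter. Then (C1) fails, and (C2) fails because of $y$.

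So either $\ell_k=u_k$, or both are finite and form a contiguous pair. Let $c_k\in\overline\Omega\cup C$ be the element with ends $\ell_k$ and $u_k$. As $k$ increases, $E_k$ grows and $G_k$ shrinks, so $c_a\le^*\dots\le^*c_0$. Since $E_a=G_0=\Omega$, the fixed locations $\gamma^{a+1-k}=c_k$ satisfy Definition~\ref{meddef}.

Finally, let $x=f(R)$ and $m=\med(p(R))$. If exactly $k$ restricted peaks are at most $x$, then $x\in E_k$, so $\ell_k\le x$. These $k$ peaks and $c_k,\dots,c_a$ are $a+1$ entries with left end at most $x$. Hence $\underline m\le x$. If exactly $h$ restricted peaks are less than $x$, then $x\in G_h$, so $u_h\ge x$. The other $a-h$ peaks and $c_0,\dots,c_h$ are $a+1$ entries with right end at least $x$. Hence $\overline m\ge x$. Since $x\in\Omega$, it is an end of $m$.
\end{proof}

\subsection{Second step}

Fix a pair $(x,y)\in C$ in the range of $\med$; it is necessarily a fixed location. Let $M$ be the number of fixed locations equal to $(x,y)$, and $\underline M$ the number that are $\le^*(x,y)$. Let $\lambda(R)=(\lambda^A(R),\lambda^D(R))$ count the agents in $A$ and in $D$ who prefer $x$ to $y$ at $R$. Vectors are compared coordinate by coordinate.

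\begin{example}[continuing Example~\ref{ex}]
Let $|D|=4$, and attach the quotas $(0,4)$ and $(1,2)$ to the pair $(5,9)$. When the median is this pair, $5$ is chosen if all four agents of $D$ prefer it to $9$, or if one agent of $A$ and at least two agents of $D$ do.
\end{example}

The next definition combines Gallo's Definitions~2 and~3.

\begin{definition}\label{quotadef}
A \textbf{set of minimal double-quotas} for $(x,y)$ is a set of at most $M$ integer vectors $q=(q^A,q^D)$ such that
\begin{itemize}
\item[(i)] each has $q^A\ge0$ and $q^D\ge1$;
\item[(ii)] no two of them are comparable;
\item[(iii)] one of them has $q^A=a+1-\underline M$.
\end{itemize}
The associated \textbf{double-quota majority method} $t_{(x,y)}$ chooses $x$ at $R$ if $\lambda(R)\ge q$ for some $q$ in the set, and $y$ otherwise.
\end{definition}

\begin{proposition}\label{second}
Let $f$ be type-anonymous with the crossing property, and let $\med$ be the function constructed in Proposition~\ref{first}. For each pair $(x,y)$ in the range of $\med$, there is a double-quota majority method that agrees with $f$ at all $R$ with $\med(p(R))=(x,y)$.
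\end{proposition}

\begin{proof}
First,
\begin{equation}\label{mono}
f(R)=x\ \text{ and }\ f(R')=y\quad\Longrightarrow\quad\lambda(R)\not\le\lambda(R').
\end{equation}
Otherwise, after a permutation within types, everyone who prefers $x$ to $y$ at $R$ would do so at $R'$, contrary to the crossing property.

Let $r,\dots,s$ be the indices $k$ with $c_k=(x,y)$. Then $M=s-r+1$ and $r=a+1-\underline M$. Take as quotas the minimal elements of the finite set
\[
V=\{\lambda(R):\ f(R)=x,\ \lambda^A(R)\le s\}.
\]
Recall from \eqref{side} that $\lambda^A(R)$ counts the restricted peaks that are at most $x$, or equivalently less than $y$.

Suppose that $\med(p(R))=(x,y)$. The number of entries $\ge^*(x,y)$ is $(a-\lambda^A(R))+(s+1)$, and it is at least $a+1$, so $\lambda^A(R)\le s$. By Proposition~\ref{first}, $f(R)\in\{x,y\}$. If $f(R)=x$, then $\lambda(R)\in V$, so some quota is met. If $f(R)=y$, then no quota is met, by \eqref{mono}. Thus the quotas reproduce $f$.

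It remains to check Definition~\ref{quotadef}. Condition (ii) holds by minimality. If $f(R)=x$ and $k=\lambda^A(R)$, then $\ell_k\le x$, so $c_k\le^*(x,y)$ and $k\ge r$. The quotas therefore have distinct first coordinates in $\{r,\dots,s\}$, and there are at most $M$ of them.

Since $x$ and $y$ are contiguous, the infimum $\ell_r=x$ and the supremum $u_s=y$ are attained. From $x\in E_r$ we get a profile $R$ with $f(R)=x$ and $\lambda^A(R)\le r$. A quota below $\lambda(R)$ then has first coordinate $r$, which is (iii). From $y\in G_s$ we get a profile $R'$ with $f(R')=y$ and $\lambda^A(R')\ge s$. By \eqref{mono}, no element of $V$ has second coordinate $0$, which gives (i).
\end{proof}

\subsection{The characterization}

\begin{theorem}[Gallo, 2024, Theorem 1]\label{main}
For a rule $f$ on $\mathcal R$ with closed range $\Omega$, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is strategy-proof and type-anonymous.
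\item[(ii)] $f$ is group strategy-proof and type-anonymous.
\item[(iii)] There are a mixed median function $\med$, as in Definition~\ref{meddef}, and a double-quota majority method $t_{(x,y)}$ for each pair $(x,y)$ in its range, such that for all $R\in\mathcal R$,
\[
f(R)=\begin{cases}\med(p(R))&\text{if }\med(p(R))\in\Omega,\\ t_{\med(p(R))}(R)&\text{if }\med(p(R))\in C.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{cross}, each of (i) and (ii) says that $f$ is type-anonymous and has the crossing property. Propositions~\ref{first} and~\ref{second} then give (iii).

Conversely, a rule as in (iii) is clearly type-anonymous. To verify the crossing property, let $f(R)=x<z=f(R')$, and let $m$ and $m'$ be the medians at $R$ and $R'$. Since $x$ is an end of $m$ and $z$ is an end of $m'$, we have $m\le^*m'$.

If $m=m'$, this median is the pair $(x,z)$. Some quota is met at $R$ but not at $R'$, so some agent prefers $x$ to $z$ at $R$ but not at $R'$. This is (C2).

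If $m<^*m'$, index the $2a+1$ entries by the agents of $A$ and the fixed locations. At least $a+1$ entries are $\le^*m$ at $R$, and at least $a+1$ are $\ge^*m'$ at $R'$, so one entry does both. It cannot be a fixed location. It therefore belongs to some $i\in A$, and $p(R_i)\le\underline m\le x$ and $p(R'_i)\ge\overline{m'}\ge z$. This is (C1).
\end{proof}

\section{An alternative characterization}\label{alt}

Gallo also describes these rules in the coalitional language of Alcalde-Unzu et al.\ (2024). Her description uses the following objects.

The first is a set $\Omega_\omega\subseteq\Omega\cup C$ that contains all non-extreme points of $\Omega$. For each of $\min\Omega$ and $\max\Omega$ that exists, it contains that point or a pair with that end.

The second is a \textbf{type-anonymous left coalition system}. It assigns to each $\alpha\in\Omega_\omega$ a family $\mathcal L(\alpha)$ of subsets of $A$ such that:
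\begin{itemize}
\item[(L1)] if $S\in\mathcal L(\alpha)$, $\alpha\le^*\beta$, and $S'\subseteq A$ has $|S'|\ge|S|$, then $S'\in\mathcal L(\beta)$;
\item[(L2)] if $\Omega$ has no maximum, then no $\mathcal L(\alpha)$ contains $\emptyset$; if $\max\Omega$ exists but is not in $\Omega_\omega$, then $\emptyset\in\mathcal L(\alpha)$ exactly for $\alpha=\max\Omega_\omega$.
\end{itemize}
Its \textbf{generalized median voter function} $\omega$ sends $p(R)$ to the least $\alpha\in\Omega_\omega$ such that $\{i\in A:p(R_i)\le^*\alpha\}\in\mathcal L(\alpha)$. This least element is required to exist.

The third is a \textbf{collection of type-anonymous left-decisive sets}. It assigns to each pair $(x,y)\in\Omega_\omega$ a family $W(x,y)$ of subsets of $N$ that is invariant under permutations within types. Every member meets $D$, and no member contains another. Each minimal coalition of $\mathcal L(x,y)\setminus\mathcal L(x)$ equals $S\cap A$ for some $S\in W(x,y)$, where $\mathcal L(x)$ is empty if $x\notin\Omega_\omega$.

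\begin{theorem}[Gallo, 2024, Theorem 2]
For a rule $f$ on $\mathcal R$ with closed range, the statements of Theorem~\ref{main} hold if and only if there are $\Omega_\omega$, $\mathcal L$ and $W$ as above that describe $f$ as follows. If $\omega(p(R))$ is a point, it is $f(R)$. If it is a pair $(x,y)$, then $f(R)=x$ when all members of some $S\in W(x,y)$ prefer $x$ to $y$, and $f(R)=y$ otherwise.
\end{theorem}

\begin{proof}
Suppose that the statements of Theorem~\ref{main} hold, and take the median and the quotas constructed in Section~\ref{char}. Let $\Omega_\omega$ be the range of $\med$. When all peaks are at $w\in\Omega$, the median is $w$, unless $w<^*\gamma^1$ or $w>^*\gamma^{a+1}$. In those cases $w$ is an extreme point and the median is a pair with end $w$. So $\Omega_\omega$ is as required.

Let $S\in\mathcal L(\alpha)$ mean that $|S|+|\{j:\gamma^j\le^*\alpha\}|\ge a+1$. Then $\omega=\med$ and (L1) holds. So does (L2), because $\emptyset\in\mathcal L(\alpha)$ if and only if $\gamma^{a+1}\le^*\alpha$. Let $W(x,y)$ consist of the sets $S$ for which $(|S\cap A|,|S\cap D|)$ is a quota. The minimal coalitions of $\mathcal L(x,y)\setminus\mathcal L(x)$ have size $a+1-\underline M$, and our quotas satisfy $q\le(a,|D|)$. So by Definition~\ref{quotadef}, $W(x,y)$ has the required properties and makes the same choices as $t_{(x,y)}$.

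Conversely, a rule so described is type-anonymous, and we verify the crossing property. Let $f(R)=x<z=f(R')$, $\alpha=\omega(p(R))$ and $\beta=\omega(p(R'))$, so that $\alpha\le^*\beta$. If $\alpha=\beta$, then some coalition in $W(x,z)$ unanimously prefers $x$ to $z$ at $R$ but not at $R'$, which gives (C2).

If $\alpha<^*\beta$, put $S=\{i\in A:p(R_i)\le^*\alpha\}\in\mathcal L(\alpha)$. Let $\delta$ be the largest of $\alpha$ and the points $p(R'_i)$ with $i\in S$. If (C1) failed, all these points would be less than $z$, so $\delta<^*\beta$. Then $\delta$ would be $\alpha$ or a non-extreme point of $\Omega$, and hence lie in $\Omega_\omega$. By (L1), $\{i\in A:p(R'_i)\le^*\delta\}\in\mathcal L(\delta)$, contradicting the minimality of $\beta$.
\end{proof}

\section{Concluding Remarks}\label{conc}

The proof explains why the rules have two steps. Whatever an agent's type, her options form an interval of the range. For a single-peaked agent, this means that she can move the outcome only by carrying her peak across the whole stretch between the old and the new outcome, which produces the median. A single-dipped agent has at most two options, so she can only decide between contiguous alternatives, which produces the vote. Type-anonymity serves only to replace sets of agents by their sizes.

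Like Gallo's theorems, our argument assumes strict preferences and a closed range. It does not address the question, raised in her paper, of what happens when indifferences are allowed.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alcalde-Unzu, J., O. Gallo, and M. Vorsatz (2024): ``Strategy-proofness with single-peaked and single-dipped preferences,'' \emph{Games and Economic Behavior}, 147, 107--127.
\item Barber\`a, S., D. Berga, and B. Moreno (2010): ``Individual versus group strategy-proofness: When do they coincide?'' \emph{Journal of Economic Theory}, 145, 1648--1674.
\item Barber\`a, S., D. Berga, and B. Moreno (2012): ``Domains, ranges and strategy-proofness: The case of single-dipped preferences,'' \emph{Social Choice and Welfare}, 39, 335--352.
\item Barber\`a, S., and M. Jackson (1994): ``A characterization of strategy-proof social choice functions for economies with pure public goods,'' \emph{Social Choice and Welfare}, 11, 241--252.
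\item Barber\`a, S., and B. Peleg (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7, 31--38.
\item Border, K., and J. Jordan (1983): ``Straightforward elections, unanimity and phantom voters,'' \emph{Review of Economic Studies}, 50, 153--170.
\item Eliaz, K. (2004): ``Social aggregators,'' \emph{Social Choice and Welfare}, 22, 317--330.
\item Gallo, O. (2024): ``Anonymity and strategy-proofness on a domain of single-peaked and single-dipped preferences,'' arXiv:2410.03387.
\item Gibbard, A. (1973): ``Manipulation of voting schemes: A general result,'' \emph{Econometrica}, 41, 587--601.
\item Jennings, A., R. Laraki, C. Puppe, and E. Varloot (2023): ``New characterizations of strategy-proofness under single-peakedness,'' \emph{Mathematical Programming}, doi:10.1007/s10107-023-02010-x.
\item Manjunath, V. (2014): ``Efficient and strategy-proof social choice when preferences are single-dipped,'' \emph{International Journal of Game Theory}, 43, 579--597.
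\item Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35, 437--455.
\item Moulin, H. (1983): \emph{The Strategy of Social Choice}, North-Holland.
\item Muller, E., and M. Satterthwaite (1977): ``The equivalence of strong positive association and strategy-proofness,'' \emph{Journal of Economic Theory}, 14, 412--418.
\item Satterthwaite, M. (1975): ``Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions,'' \emph{Journal of Economic Theory}, 10, 187--217.
\item Weymark, J. (2011): ``A unified approach to strategy-proofness for single-peaked preferences,'' \emph{SERIEs}, 2, 529--550.
\end{list}
\endgroup

\end{document}
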